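# Unlearnable Examples in 1-Hidden Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Small perturbations of a training set can stop a neural network from learning from it (Huang et al., 2021; Yu et al., 2022). Such *unlearnable examples* are usually explained by saying that the perturbation acts as a shortcut. To our knowledge, this has not been proved for feature-learning networks on general data, and the necessary size of the perturbation is unknown.

We address both questions for max-margin ReLU networks and binary labels, in terms of the margin $\gamma$ of the clean data. (i) For one hidden layer, we give a random perturbation after which the set of max-margin networks does not depend on the clean data at all. If two input coordinates are unused and several copies of each example may be released, an $\ell_\infty$ budget of $O(\gamma)$ suffices for every dataset. We also give bounds without these two provisos. (ii) This budget is optimal in the worst case, and no perturbation of $\ell_2$ size below $\gamma/2$ works on any dataset. (iii) For fixed class-wise perturbations, the budget is $\Theta(\sqrt\gamma)$ at every depth. The optimal shortcut we construct is not linearly separable.

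## 1 Introduction

Neural networks can be defeated by changes to their training data that a person would not notice. Suppose that the owner of a collection of photographs wants to publish it, but does not want a classifier trained on it. She adds one faint pattern to all the cats and another to all the dogs. A network trained on the result fits it perfectly, yet performs near chance on clean photographs. Perturbations of this kind are called *unlearnable examples* or *availability attacks* (Feng et al., 2019; Huang et al., 2021).

Why they work is disputed. Yu et al. (2022) proposed that the perturbations are linearly separable shortcuts. Sandoval-Segura et al. (2023) found that linear separability is unnecessary, and that useful features often survive in the trained network. The question remains under study (Zhu et al., 2026). The underlying theoretical problem is the following.

> Can an arbitrary dataset be made provably unlearnable for a network that learns its features? If so, how small can the perturbation be?

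The difficulty is that a network may use a shortcut and the real features together. Showing that a shortcut exists is therefore not enough. One has to rule out every other useful hidden unit, on data about which nothing is assumed.

Morwani et al. (2023) proved a statement of this type in their study of simplicity bias. For data with conditionally independent coordinates, they built a weighting of the examples under which units that read one particular feature are strictly better than all others. Duality then forces the max-margin network to ignore the rest of the input. We use their idea as a design principle: we choose the perturbation so that such a weighting exists for arbitrary data.

**Contributions**: A *perturbation of size $\epsilon$* of a dataset $D$ replaces each example $(x,y)$ by one or more examples $(x',y)$ with $x'$ within distance $\epsilon$ of $x$. Allowing several copies corresponds to the $\infty$-Wasserstein threat model of Tao et al. (2021). We aim for the following guarantee.

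**Definition 1.1 (Hiding).** A perturbation $D'$ *hides* $D$ if, in every max-margin network for $D'$, every first-layer weight vector is orthogonal to every input of $D$.

In that case the hidden representation is constant on the span of the clean data, so retraining the last layer recovers nothing. Our results are as follows.

- Every dataset with margin $\gamma>0$ and two unused coordinates is hidden by a perturbation of $\ell_\infty$ size $O(\gamma)$. With a single copy of each example the size is $O(\gamma_m+1/m)$ for any $m\ge Cd$. Here $\gamma_m$ is the best achievable average margin on the $m$ hardest examples of each class.
- If the data are not concentrated near a hyperplane, the single-copy bound also holds in $\ell_2$.
- Without unused coordinates, an additional $\ell_\infty$ budget of $O(\sqrt{\log n}/d)$ still makes the set of max-margin networks independent of the data.
- The $\ell_\infty$ budget $O(\gamma)$ is optimal in the worst case among all perturbations. In $\ell_2$, a budget of $\gamma/2$ is necessary for every dataset.
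- For class-wise perturbations fixed in advance, the worst-case $\ell_2$ budget for destroying accuracy is $\Theta(\sqrt\gamma)$, for networks of any depth.

**Why max-margin networks?** There are two reasons.

1. On the **theoretical** side, they are the standard model of training to convergence in the rich regime (Wei et al., 2019; Chizat & Bach, 2020). Unlike kernel models, they choose their features.
2. On the **practical** side, a data owner cannot count on the learner stopping early or getting stuck. Our guarantees hold even when the training problem is solved exactly.

**Paper organization**: Sections 2 and 3 cover earlier work and background. Section 4 contains the main theorem and the lower bounds. Section 5 treats class-wise perturbations, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2 Related Work

**Unlearnable examples**: Most attacks are supported by experiments. Yuan & Wu (2021) design them through the neural tangent kernel, and Liu et al. (2026) through linear surrogates. The closest rigorous results that we know are the following.

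- Zhu et al. (2024) prove that certain perturbed datasets are linearly separable. This does not determine what a nonlinear network learns from them.
- Sadasivan et al. (2023) analyze the Bayes classifier of a perturbed Gaussian mixture.
- Wang et al. (2025) certify accuracy bounds for models whose weights lie in a specified set around a surrogate.
- Zhu et al. (2026) explain unlearnability through a reduction of mutual information.

We instead identify the trained network for arbitrary data, and prove matching bounds on the budget.

**Simplicity bias**: Shah et al. (2020) showed that networks can rely entirely on one simple feature. Morwani et al. (2023) proved this for a linear feature whose margin is at least the scale of the competing features, under conditional independence. Our proof follows their plan: construct a dual distribution, bound the correlation of every unit with it, and examine the equality case. The feature we plant equals $\pm\epsilon$ on one class and $0$ on the other. It is the nonlinear feature that their networks *ignore*. Here it displaces everything else, even at a scale far below that of the data.

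**Implicit bias of gradient descent**: The duality we use is that of Chizat & Bach (2020). Max-margin networks for an XOR feature with independent noise coordinates were studied by Wei et al. (2019) and Glasgow et al. (2023). In our setting the other coordinates are arbitrary and informative. The closest-pair argument in Section 5 is similar to arguments of Lyu et al. (2021) and Timor et al. (2023).

## 3 Preliminaries

### 3.1 Basic notions

**Data.** A dataset is a list $D=(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d$, $d\ge3$, and $y_i\in\{\pm1\}$. Both labels occur, and repetitions are allowed. Clean inputs satisfy $\|x_i\|\le1$. Unmarked vector norms are Euclidean.

**Networks.** Let $\phi(s)=\max(s,0)$. A 1-hidden layer network of any finite width is
$$f(x)=c+\sum_j a_j\phi(w_j\cdot x+b_j).$$
Constant units are absorbed into $c$. The *norm* of the network is $\sum_j|a_j|\|w_j\|$, and it bounds the Lipschitz constant of $f$.

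**Margin.** The margin of $f$ on $D$ is $\min_i y_if(x_i)$. A *max-margin network* maximizes it subject to norm at most 1, and $\gamma=\gamma(D)$ is the maximum. The maximum is attained, by restricting the biases to a bounded interval and applying Carathéodory's theorem. When $\gamma>0$, these networks are, up to rescaling, the minimizers of weight decay subject to $y_if(x_i)\ge1$ (Savarese et al., 2019).

**Soft margin.** Suppose each class has at least $m$ examples. Given $f$, take the $m$ smallest values of $y_if(x_i)$ in each class and average these $2m$ numbers. Let $\gamma_m$ be the supremum of this average over networks of norm at most 1. Adjusting $c$ shows that $\gamma_1=\gamma$. If every example is repeated $m$ times, then $\gamma_m=\gamma$.

### 3.2 Infinite width case

For a weight vector $p\in\mathbb R^n$, define
$$\operatorname{disc}(p)=\sup_{\|v\|\le1,\ b\in\mathbb R}\Big|\sum_i p_iy_i\,\phi(v\cdot x_i+b)\Big|.$$
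Let $\Delta_m$ be the set of $p$ with $0\le p_i\le 1/(2m)$ and total weight $1/2$ on each class.

**Lemma 3.1.** $\gamma_m=\min_{p\in\Delta_m}\operatorname{disc}(p)$.

*Proof.* The average defining $\gamma_m$ equals $\min_{p\in\Delta_m}\sum_ip_iy_if(x_i)$. The functions of norm at most 1 form a convex set, and $\Delta_m$ is compact and convex. By the minimax theorem we may exchange the supremum and the minimum. For fixed $p$ the offset $c$ cancels, and the supremum over $f$ is $\operatorname{disc}(p)$. ∎

Chizat & Bach (2020) and Morwani et al. (2023) penalize the biases as well. They maximize the margin of $\mathbb E_{(w,b,a)\sim\nu}[a\phi(w\cdot x+b)]$ over probability measures $\nu$ on $\mathbb S^{d+1}$. Under convergence and regularity assumptions, this describes the limit of gradient flow. We call it the *fully penalized* learner. Our main theorem covers both learners, and no proof uses training dynamics.

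## 4 Characterization of unlearnability in 1-hidden layer neural networks

### 4.1 Dataset

Fix orthonormal vectors $u_+,u_-$. Let $P$ be the projection onto their span and $P_\perp=I-P$. Draw independent uniform $\sigma_i\in\{\pm1\}$ and $z_i\in\{\pm1\}^d$. The perturbed dataset $D'$ keeps the labels and has inputs
$$x_i'=P_\perp(x_i+\tau z_i)+\epsilon\,\sigma_i\,u_{y_i}.\tag{1}$$
The last term encodes the label in an XOR pattern, which is not linearly separable. The optional noise $\tau z_i$ spreads the data away from every hyperplane.

### 4.2 Main result

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds. Let $\beta\in(0,1)$ and $\Lambda=\log(2/\beta)$. Let $D$ be any dataset with at least $m\ge C(d+\Lambda)$ examples in each class, and let
$$\epsilon\ \ge\ \rho:=C\,(\gamma_m+\Lambda/m).$$
Assume one of the following.

- **(A)** $\tau=\epsilon$.
- **(B)** $\tau=0$, and every slab $\{x:|v\cdot x+b|\le\rho\}$ with $\|v\|=1$ and $Pv=0$ contains at most $m/2$ examples of each class.

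Then, with probability at least $1-\beta$, every max-margin network for $D'$ uses only multiples of the four units $\phi(\pm u_+\cdot x)$ and $\phi(\pm u_-\cdot x)$. The functions these networks compute are exactly
$$f_c(x)=c+\Big(\frac14-\frac c\epsilon\Big)|u_+\cdot x|-\Big(\frac14+\frac c\epsilon\Big)|u_-\cdot x|,\qquad |c|\le\frac\epsilon4 .$$
On the same event, the fully penalized learner has a unique solution, which computes $f_0/2$.

None of these functions depends on $D$. The proof is in Appendix A.1. We now read off the size of the perturbation.

*Two unused coordinates.* If two coordinates vanish on $D$, take $u_\pm$ to be the corresponding basis vectors. Then (1) has $\ell_\infty$ size $\epsilon$ and hides $D$. Under (B), its $\ell_2$ size is also $\epsilon$, and any two orthonormal directions orthogonal to the data will do.

*General data.* Let $u_\pm$ be normalized random sign vectors on disjoint sets of $k=\lfloor d/2\rfloor$ coordinates. Then $\|Pz_i\|_\infty\le1$. By Hoeffding's inequality, all $|u_\pm\cdot x_i|$ are at most $\sqrt{2\log(4n/\beta)/k}$ with probability at least $1-\beta$. On that event,
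$$\|x_i'-x_i\|_\infty\le3\epsilon+\sqrt{2\log(4n/\beta)}\,/\,k .$$
Exchanging $u_+$ and $u_-$ negates $f_0$. Its expected accuracy is therefore exactly $1/2$ on every test distribution, with ties broken at random.

**Corollary 4.2.** Let $D$ have two unused coordinates.

1. If $\gamma>0$, some perturbation of $\ell_\infty$ size $O(\gamma)$ hides $D$.
2. Suppose $D$ consists of $n$ independent samples from a distribution with Bayes error $\vartheta>0$, and $\vartheta n\ge C'(d+\Lambda)$ for a suitable absolute constant $C'$. Then (1), with one copy per example and $\tau=\epsilon=C'\sqrt{\Lambda/(\vartheta n)}$, hides $D$ with probability at least $1-3\beta$.

So whenever the classes overlap, the required budget tends to zero as the dataset grows. The hardest examples set the budget, however easy the others are.

The clean signal is still present in $D'$. For any network of norm at most 1, $\mathbb E|f(x+\epsilon P_\perp z)-f(x)|\le\epsilon$, so the noise barely affects examples whose margin is much larger than $\epsilon$. The trained network simply does not use this signal.

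### 4.3 Lower bounds

The next theorem applies to all perturbations, including data-dependent ones with any number of copies.

**Theorem 4.3.**

1. Let $D$ be any dataset and $D'$ a perturbation of $\ell_2$ size $\epsilon<\gamma/2$. Every max-margin network for $D'$ classifies $D$ correctly, with margin at least $\gamma-2\epsilon$.
2. For every $d$, $m$ and $\gamma\in(0,1]$, there is a dataset with $d-1$ unused coordinates and $\gamma_m=\gamma_1=\gamma$ that no perturbation of $\ell_\infty$ size less than $\gamma$ hides.

With Corollary 4.2, part 2 shows that the worst-case $\ell_\infty$ budget for hiding is $\Theta(\gamma)$ in every dimension. Part 1 gives optimality in $\ell_2$ for each individual dataset that satisfies (B), $Px_i=0$ for all $i$, and $\gamma_m+1/m=O(\gamma)$.

## 5 Class-wise perturbations

A *class-wise* perturbation adds one vector $\delta_y$ to all inputs with label $y$. This is the basic linear shortcut.

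Here we also allow any fixed fully connected ReLU architecture of depth $L\ge2$, with unpenalized biases and norm $\prod_l\|W_l\|_F$. In parts 1 and 2 below, "max-margin" and $\gamma$ refer to that architecture.

**Theorem 5.1.**

1. Let $u$ be a unit vector orthogonal to the inputs of $D$. Take $\delta_+=Tu$ and $\delta_-=0$, where $T>0$ and $T\ge6\sqrt\gamma$. Every max-margin network for $D'$ predicts $-1$ on the entire unit ball of $u^\perp$.
2. Let $\gamma\in(0,1]$ and fix any $\delta_\pm$ with $\|\delta_\pm\|\le\sqrt\gamma/2$. There is a balanced dataset with margin $\gamma$, orthogonal to $\delta_\pm$, such that every max-margin network for $D'$ classifies at least $99\%$ of $D$ correctly.
3. For the learner of Section 3.1, take $u$ and $T$ as in part 1. There is a vector $\mu$, depending on $D$, with $\|\mu\|\le2\gamma$, such that $\delta_+=Tu-\mu$ and $\delta_-=0$ hide $D$.

Part 1 confirms the shortcut explanation of Yu et al. (2022) for these learners. Part 2 shows that fixed class-wise patterns need a budget of order $\sqrt\gamma$. In any fixed dimension, Corollary 4.2 needs only order $\gamma$.

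## 6 Discussion

We determined the worst-case budget needed to hide a dataset from max-margin 1-hidden layer networks, and the budget of fixed class-wise perturbations at every depth.

The results concern binary labels and exact margin maximization. They do not cover a finite number of gradient steps, or a learner who searches for $u_\pm$ and removes them. The constant in Theorem 4.1 is large, and we have not optimized it.

One quantitative gap remains. For a general dataset with two unused coordinates, our bounds place the optimal $\ell_2$ budget between $\gamma/2$ and $O(\min\{\gamma\sqrt d,\sqrt\gamma\})$. We do not know whether $O(\gamma)$ always suffices. Extending Theorem 4.1 to deeper networks is also open.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

We first give deterministic conditions under which a weighting of $D'$ certifies the conclusion. We then show that a small correction of the optimal weighting of the *clean* data satisfies them.

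Write $\xi_i=P_\perp x_i'$. For weights $q_i\ge0$, write $\langle F\rangle_y=\sum_{i:y_i=y}q_iF_i$.

**Lemma A.1 (Certificate).** Suppose $q$ gives weight $1/4$ to each of the four groups $\{i:y_i=y,\ \sigma_i=\sigma\}$. Let $0<\lambda\le\epsilon$ and $\kappa=\lambda/512$. Suppose that for every unit $v$ with $Pv=0$, every $b\in\mathbb R$ and both $y$, the values $S_i=v\cdot\xi_i+b$ satisfy

- (C1) $|\langle\phi(S)\rangle_+-\langle\phi(S)\rangle_-|\le\kappa$,
- (C2) $|\langle\sigma\mathbf 1\{S>0\}\rangle_y|\le1/128$,
- (C3) $\langle\mathbf 1\{|S|>\lambda\}\rangle_y\ge1/32$.

Then the conclusions of Theorem 4.1 hold for $D'$.

*Proof.* Define $g(w,b)=\sum_iq_iy_i\phi(w\cdot x_i'+b)$. The main step is the following.

**Claim.** If $\|w\|=1$, then $g(w,b)\le\epsilon/4$, with equality only at $(w,b)=(\pm u_+,0)$.

Write $w=\alpha_+u_++\alpha_-u_-+\theta v$, where $\theta\ge0$ and $v$ is a unit vector with $Pv=0$. Negating $u_y$ together with the signs $\sigma_i$ of class $y$ changes neither $D'$ nor the hypotheses. We may therefore assume $\alpha_\pm\ge0$.

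Put $s_i=\theta v\cdot\xi_i+b$ and $h_y=\epsilon\alpha_y$, so that $w\cdot x_i'+b=s_i+\sigma_ih_{y_i}$. For $h\ge0$ define
$$L_y(h)=\big\langle\min(h,|s|)\mathbf 1\{\sigma s<0\}\big\rangle_y,\qquad M_y(h)=\big\langle\min(h,|s|)\big\rangle_y\le h/2 .$$
The identity $\phi(s+\sigma h)=\phi(s)+\phi(\sigma h)-\min(h,|s|)\mathbf 1\{\sigma s<0\}$ gives
$$g(w,b)=\big[\langle\phi(s)\rangle_+-\langle\phi(s)\rangle_-\big]+\Big[\frac{h_+}4-L_+(h_+)\Big]-\Big[\frac{h_-}4-L_-(h_-)\Big].\tag{2}$$
The first bracket is what the unit gains by reading the clean data, and $L_+$ is what it loses on the shortcut. We need three estimates.

First, (C1) and homogeneity show that the two class sums of $\phi(\pm s+t)$ differ by at most $\theta\kappa$, for every $t$. When $\theta=0$ they agree, because the classes have equal weight. So the first bracket of (2) is at most $\theta\kappa$. Since $\min(h,|s|)=\phi(s)+\phi(-s)-\phi(s-h)-\phi(-s-h)$, we also get
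$$|M_+(h)-M_-(h)|\le4\theta\kappa.\tag{3}$$

Second, $L_y(h)-M_y(h)/2=-\frac12\langle\sigma\operatorname{clip}_h(s)\rangle_y$, where
$$\operatorname{clip}_h(s)=\operatorname{sign}(s)\min(h,|s|)=-h+\int_{-h}^h\mathbf 1\{s>t\}\,dt .$$
Using $\langle\sigma\rangle_y=0$ and (C2),
$$|L_y(h)-M_y(h)/2|\le h/128.\tag{4}$$

Third, we show that
$$L_y(h)\ge\theta\lambda/128\qquad\text{whenever }h\ge\theta\lambda.\tag{5}$$
This is trivial if $\theta=0$. Otherwise put $S=s/\theta$. Then $L_y(h)\ge\theta\lambda\langle\mathbf 1\{\sigma S<-\lambda\}\rangle_y$, and
$$\mathbf 1\{\sigma S<-\lambda\}=\tfrac{1+\sigma}2\mathbf 1\{S<-\lambda\}+\tfrac{1-\sigma}2\mathbf 1\{S>\lambda\}.$$
By (C3) and (C2), this event has weight at least $\frac1{64}-\frac1{128}=\frac1{128}$, which proves (5).

**Case 1: $\alpha_+<3/4$.** By (4), $L_-(h_-)\le h_-/4+h_-/128$. Hence (2) gives
$$g\le\frac\epsilon{512}+\frac{3\epsilon}{16}+\frac\epsilon{128}<\frac\epsilon4 .$$

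**Case 2: $\alpha_+\ge3/4$.** Now $\alpha_-$ and $\theta$ are smaller than $\alpha_+$, so $h_+\ge h_-$ and $h_+\ge\theta\lambda$. Write $M=M_-(h_-)$. Using the monotonicity of $L_+$ and (5), and then (4) and (3),
$$L_+(h_+)\ge\frac12L_+(h_-)+\frac{\theta\lambda}{256}\ge\frac M4-\theta\kappa-\frac{h_-}{256}+\frac{\theta\lambda}{256}.$$
Also $L_-(h_-)\le M/2+h_-/128$. Substituting in (2),
$$g\le\frac{h_+}4+\theta\Big(2\kappa-\frac\lambda{256}\Big)+\frac M4-\frac{h_-}4+\frac{3h_-}{256}\le\frac{\epsilon\alpha_+}4,$$
because $2\kappa=\lambda/256$ and $M\le h_-/2$. Thus $g=\epsilon/4$ requires $\alpha_+=1$. In that case $s_i=b$ for all $i$, and (2) reads $g=\epsilon/4-\min(\epsilon,|b|)/4$. This proves the claim.

Exchanging the classes shows that $-g(w,b)\le\epsilon/4$ for $\|w\|=1$, with equality only at $(\pm u_-,0)$. Every network of norm at most 1 therefore satisfies
$$\min_iy_if(x_i')\le\sum_iq_iy_if(x_i')=\sum_ja_j\,g(w_j,b_j)\le\epsilon/4 .$$
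Each $f_c$ has norm 1 and margin $\epsilon/4$, so a max-margin network makes both inequalities tight. Tightness of the second forces
$$f(x)=c+\sum_{y,\sigma}y\,a_{y,\sigma}\,\phi(\sigma u_y\cdot x),\qquad a_{y,\sigma}\ge0,$$
with no other units. Each group has positive weight, so tightness of the first gives $\epsilon a_{y,\sigma}+yc=\epsilon/4$ for all four groups. Hence $f=f_c$ with $|c|\le\epsilon/4$.

For the fully penalized learner, the margin is at most
$$\mathbb E_\nu[a\,g(w,b)]\le\frac\epsilon4\,\mathbb E_\nu\big[|a|\|w\|\big]\le\frac\epsilon8 .$$
Equality forces $\nu$ to be supported on the four points $(\sigma u_y,0,y)/\sqrt2$. Among such measures, only the uniform one has margin $\epsilon/8$. It computes $f_0/2$. ∎

**Constructing the weights.** By Lemma 3.1, choose $p\in\Delta_m$ with $\operatorname{disc}(p)=\gamma_m$. It depends only on $D$, and $\|p\|^2\le1/(2m)$. Put
$$e_y=2\sum_{i:y_i=y}p_i\sigma_i,\qquad q_i=\frac{p_i}{1+\sigma_ie_{y_i}} .$$
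Group $(y,\sigma)$ has $p$-weight $(1+\sigma e_y)/4$. Its $q$-weight is therefore $1/4$ whenever $|e_y|<1$. Take $\lambda=\epsilon/2$ under (A) and $\lambda=\rho$ under (B).

Fix an absolute constant $\eta>0$ with $21\sqrt\eta\le1/2048$. Let $Y_i=(x_i,z_i,\sigma_i)$. Let $\mathcal A$ be the class of intersections of at most two open halfspaces of $\mathbb R^{2d+1}$, which has VC dimension $O(d)$.

Apply Hoeffding's inequality and Lemma A.2 below. There is an absolute constant $C_1$ such that, if $C$ is large enough, the following all hold for both $y$ with probability at least $1-\beta$:
$$|e_y|\le C_1\sqrt{\Lambda/m}\le\eta/2,\tag{6}$$
$$\sup_{\|v\|\le1,\,|b|\le1}\Big|\sum_{i:y_i=y}p_i\sigma_i\phi(v\cdot x_i+b)\Big|\le C_1\sqrt{\Lambda/m},\tag{7}$$
$$\sup_{A\in\mathcal A}\Big|\sum_{i:y_i=y}p_i\big(\mathbf 1\{Y_i\in A\}-\Pr(Y_i\in A)\big)\Big|\le\eta/2,\tag{8}$$
$$\sup_{\|v\|=1}\sum_ip_i(v\cdot z_i)^2\le32.\tag{9}$$

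We work on this event. Since $|q_i-p_i|\le2|e_{y_i}|p_i$, we have $q_i\le2p_i$ and $\sum_{i:y_i=y}|q_i-p_i|\le\eta/2$. Hence
$$\big|\big\langle\mathbf 1\{Y\in A\}-\Pr(Y\in A)\big\rangle_y\big|\le\eta\qquad\text{for all }A\in\mathcal A.\tag{10}$$
Here and below, probabilities and expectations refer to a single index $i$, and the realized $q_i$ are treated as coefficients.

Fix $v$ and $b$ as in Lemma A.1. Then $S_i=\bar s_i+\tau r_i$, where $\bar s_i=v\cdot x_i+b$ and $r_i=v\cdot z_i$.

**Condition (C2).** The events $\{\sigma_i=1,S_i>0\}$ and $\{\sigma_i=-1,S_i>0\}$ have equal probability and correspond to sets in $\mathcal A$. By (10), the left side of (C2) is at most $2\eta\le1/128$.

**Condition (C3).** We have $\mathbb Er_i^2=1$ and $\mathbb Er_i^4\le3$. The Paley–Zygmund inequality gives $\Pr(|r_i|>1/2)\ge3/16$. Under (A), the symmetry of $r_i$ then gives $\Pr(|S_i|>\lambda)\ge3/32$. Under (B), the examples of class $y$ with $|S_i|\le\lambda$ have $p$-weight at most $1/4$. In both cases,
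$$\sum_{i:y_i=y}p_i\Pr(|S_i|>\lambda)\ge3/64 .$$
Passing from $p$ to $q$ and using (10) twice gives $\langle\mathbf 1\{|S|>\lambda\}\rangle_y\ge3/64-3\eta\ge1/32$.

**Condition (C1).** We first bound $\operatorname{disc}(q)$. The vector $q-p$ sums to zero on each class. In $\operatorname{disc}(q-p)$, a bias $b>1$ thus gives the same value as $b=1$, and a bias $b<-1$ gives zero. So we may assume $|b|\le1$, and then $0\le\phi(v\cdot x_i+b)\le2$. On class $y$,
$$q_i-p_i=p_i\,\frac{e_y^2-\sigma_ie_y}{1-e_y^2}.$$
By (6) and (7), each class contributes at most $4C_1^2\Lambda/m$. Therefore $\operatorname{disc}(q)\le\gamma_m+8C_1^2\Lambda/m$.

All the $r_i$ have the same distribution, so taking their expectations amounts to averaging over a common bias. This gives
$$\Big|\sum_iq_iy_i\,\mathbb E\phi(S_i)\Big|\le\operatorname{disc}(q).$$
It remains to bound the fluctuation around this mean. We have
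$$\phi(S_i)-\phi(\bar s_i)=\tau\int_0^1r_i\,I_i(\omega)\,d\omega,\qquad I_i(\omega)=\mathbf 1\{\bar s_i+\omega\tau r_i>0\}.$$
For $K>0$, split
$$r=\int_0^K\big(\mathbf 1\{r>t\}-\mathbf 1\{r<-t\}\big)dt+\tilde r,\qquad|\tilde r|\le\frac{r^2}{4K}.$$
The product of $I_i(\omega)$ with either indicator corresponds to a set in $\mathcal A$. Using (10) for the integral, and (9) with $q_i\le2p_i$ for the remainder,
$$\Big|\sum_iq_iy_i\big(r_iI_i(\omega)-\mathbb E[r_iI_i(\omega)]\big)\Big|\le4K\eta+\frac{64+1}{4K}.$$
At $K=\eta^{-1/2}$ this is at most $21\sqrt\eta\le1/2048$. The left side of (C1) is therefore at most
$$\gamma_m+\frac{8C_1^2\Lambda}m+\frac\tau{2048}\le\frac{\rho+\tau}{2048}\le\frac\lambda{512},$$
provided $C\ge2048\max(1,8C_1^2)$. Lemma A.1 now proves the theorem. ∎

#### A.1.1 Auxiliary lemma

**Lemma A.2.** There is an absolute constant $C_0$ such that, for every fixed $t\in\mathbb R^n$ and $\beta\in(0,1)$, the following hold.

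1. For fixed $x_i$ in the unit ball and independent uniform signs $\sigma_i$, with probability at least $1-\beta$,
$$\sup_{\|v\|\le1,|b|\le1}\Big|\sum_it_i\sigma_i\phi(v\cdot x_i+b)\Big|\le C_0\|t\|\sqrt{\log(2/\beta)}.$$
2. For independent finitely supported $Y_i$ and a class $\mathcal A$ of VC dimension $V$, with probability at least $1-\beta$,
$$\sup_{A\in\mathcal A}\Big|\sum_it_i\big(\mathbf 1\{Y_i\in A\}-\Pr(Y_i\in A)\big)\Big|\le C_0\|t\|\sqrt{V+\log(2/\beta)}.$$
3. If $p\in\Delta_m$ and $m\ge d$, then (9) holds with probability at least $1-e^{-m}$.

*Proof.* (1) By the contraction inequality, the expected supremum is at most $2\,\mathbb E\big(\|\sum_i t_i\sigma_ix_i\|+|\sum_i t_i\sigma_i|\big)\le4\|t\|$. Changing $\sigma_i$ changes the supremum by at most $4|t_i|$. Apply McDiarmid's inequality.

(2) Symmetrize and condition on the $Y_i$. The resulting process is sub-Gaussian for $\|t\|$ times the $L^2$ metric of the probability measure $\sum_it_i^2\delta_{Y_i}/\|t\|^2$. Under any probability measure, $\mathcal A$ has $L^2$ covering number at most $(2/s)^{O(V)}$ at scale $s\in(0,1)$ (Vershynin, 2018, Section 8.3). Dudley's inequality bounds the expected supremum by $O(\|t\|\sqrt V)$. Apply McDiarmid's inequality with differences $|t_i|$.

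(3) For a unit $v$, the even moments of $v\cdot z_i$ are at most those of a standard Gaussian, so $\mathbb E\exp((v\cdot z_i)^2/4)\le\sqrt2$. Since $2mp_i\le1$, Jensen's inequality and independence give
$$\mathbb E\exp\Big(\frac m2\sum_ip_i(v\cdot z_i)^2\Big)\le2^m .$$
The sum thus exceeds 8 with probability at most $2^me^{-4m}$. Take a union bound over a $\frac12$-net of the sphere of size at most $5^d$, noting that $5^d2^me^{-4m}\le e^{-m}$. Passing from the net to the sphere costs a factor of 4. ∎

#### A.1.2 Proof of Corollary 4.2

(1) Take $\beta=1/2$, so that $\Lambda<2$. Repeat each example $m=\lceil C(d+2)+2/\gamma\rceil$ times. Then $\gamma_m=\gamma$ and $\rho\le2C\gamma$. Theorem 4.1(A) with $\epsilon=2C\gamma$ succeeds with positive probability.

(2) The measures $\Pr(x\in\cdot\,,y=1)$ and $\Pr(x\in\cdot\,,y=-1)$ have a common part of mass $\vartheta$. So the distribution has a mixture component of weight $2\vartheta$ in which $y$ is uniform and independent of $x$.

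Let $m=\lfloor\vartheta n/2\rfloor$. By the Chernoff bound, with probability at least $1-\beta$ this component supplies positive inputs $X_1,\dots,X_m$ and negative inputs $X_1',\dots,X_m'$. Given the labels and component indicators, these $2m$ inputs are i.i.d. Let $p$ be uniform on them. Then
$$\gamma_m\le\operatorname{disc}(p)=\sup_{\|v\|\le1,|b|\le1}\frac1{2m}\Big|\sum_k\big(\phi(v\cdot X_k+b)-\phi(v\cdot X_k'+b)\big)\Big|.$$
Multiplying the summands by independent uniform signs does not change the distribution of the right side. Two applications of Lemma A.2(1) give $\gamma_m=O(\sqrt{\Lambda/m})$ with probability at least $1-\beta$. Since $\Lambda/m\le\sqrt{\Lambda/m}$, Theorem 4.1(A) finishes the proof. ∎

### A.2 Proof of Theorem 4.3

(1) Networks of norm at most 1 are 1-Lipschitz. A max-margin network for $D$ thus has margin at least $\gamma-\epsilon$ on $D'$. Every max-margin network for $D'$ has at least this margin on $D'$, and hence margin at least $\gamma-2\epsilon$ on $D$.

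(2) Let $D$ contain $m$ copies of $(y\gamma\mathbf e_1,y)$ for each $y$. The Lipschitz bound and the function $x\mapsto\mathbf e_1\cdot x$ show that $\gamma_m=\gamma_1=\gamma$. After a perturbation of $\ell_\infty$ size less than $\gamma$, all examples satisfy $y_i\,\mathbf e_1\cdot x_i'>0$. In particular, $D'$ has positive margin.

Suppose a max-margin network $f$ for $D'$ has all $w_j\perp\mathbf e_1$, normalized so that $\|w_j\|=1$. For small $s>0$, replace each $w_j$ by $w_j+s\operatorname{sign}(a_j)\mathbf e_1$. No term $y_ia_j\phi(w_j\cdot x_i'+b_j)$ decreases. Each term with a strictly positive preactivation increases by $s|a_j|\,|\mathbf e_1\cdot x_i'|$.

Examples with no strictly positive preactivation have $f(x_i')=c$, so they all lie in one class. Every example of the other class therefore gains at least $c_1s$, for some $c_1>0$. After adjusting $c$, the margin has increased by at least $c_1s/2$, while the norm has grown by a factor of only $\sqrt{1+s^2}$. For small $s$ this contradicts optimality. ∎

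### A.3 Proof of Theorem 5.1

In parts 1 and 2, rescale the layers of a nonconstant network so that $\|W_l\|_F=1$ for $l\ge2$ and $\|W_1\|_F\le1$. Then
$$|f(x)-f(x')|\le\|W_1(x-x')\|.$$
Every architecture can represent an affine function with unit gradient on a bounded set with norm 1, using a single path and large biases.

**Part 1.** The function $u\cdot x-T/2$ has margin $T/2$ on $D'$, so a max-margin network $f$ has at least this margin. Put
$$\alpha=\|W_1u\|,\qquad\theta=\|W_1(I-uu^\top)\|_F .$$
Then $\alpha\le\sqrt{1-\theta^2}\le1-\theta^2/2$. On $u^\perp$, the function $f$ agrees with a network of the same architecture and norm $\theta$. By the definition of $\gamma$, there are a positive example $x_i$ and a negative example $x_j$ with $f(x_i)-f(x_j)\le2\gamma\theta$. Hence
$$T\le f(x_i+Tu)-f(x_j)\le2\gamma\theta+T(1-\theta^2/2),$$
which gives $\theta\le4\gamma/T$. For every $x$ in the unit ball of $u^\perp$,
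$$f(x)\le f(x_j)+2\theta\le-\frac T2+\frac{8\gamma}T<0 .$$

**Part 2.** Let $\epsilon=\sqrt\gamma/2$, and choose a unit vector $v$ orthogonal to $\delta_\pm$. For each $y$, let $D$ contain $(y\gamma v,y)$ once and $(yv,y)$ 99 times. Its margin is $\gamma$. Put
$$a_y=y\gamma v+\delta_y,\qquad\Gamma=\frac{\|a_+-a_-\|}2\le\sqrt{\gamma^2+\epsilon^2},\qquad e=\frac{a_+-a_-}{2\Gamma}.$$
Since $e\cdot v=\gamma/\Gamma>0$, the affine function $A(x)=e\cdot\big(x-(\delta_++\delta_-)/2\big)$ has margin $\Gamma$ on $D'$. Every max-margin network therefore satisfies
$$2\Gamma\le f(a_+)-f(a_-)\le2\Gamma\|W_1e\|\le2\Gamma .$$
It follows that $W_1=W_1ee^\top$. So $f=G\circ A$, where $G$ is piecewise linear and 1-Lipschitz, and $G(s)=s$ on $[-\Gamma,\Gamma]$.

Almost everywhere, $G'$ is the sum of the weight products along the active paths, where each path starts with an entry of $W_1e$. The absolute values of all path products sum to $|W_L|\cdots|W_2||W_1e|\le1$, with absolute values taken entrywise. Since $G'=1$ on an interval, no path product is negative. Thus $G$ is nondecreasing, and $f$ has the sign of $A$ everywhere.

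Finally, $\epsilon^2\Gamma^2\le\gamma^2/4+\gamma^2/16<\gamma^2$, so
$$yA(yv)\ge\gamma/\Gamma-\epsilon>0 .$$
All clean examples $(yv,y)$ are therefore classified correctly.

**Part 3.** Take $p$ from Lemma 3.1 with $m=1$. Let $X_+$ and $X_-$ be independent clean inputs drawn from $p$ conditioned on each class, and put $\mu=\mathbb EX_+-\mathbb EX_-$. Taking $b=1$ in $\operatorname{disc}(p)$ shows that $\|\mu\|\le2\gamma\le2$.

Consider a unit with weight $\alpha u+\theta v$, where $v\perp u$ is a unit vector, $\theta\ge0$ and $\alpha^2+\theta^2=1$. Twice its correlation with $p$ on $D'$ is
$$g=\mathbb E\phi\big(\alpha T+\theta v\cdot(X_+-\mu)+b\big)-\mathbb E\phi(\theta v\cdot X_-+b).$$
The Lipschitz property of $\phi$ and $\operatorname{disc}(p)=\gamma$ give
$$|g|\le|\alpha|T+4\gamma\theta\le T-\theta\,(T\theta/2-4\gamma).$$
The variable $Z=v\cdot(X_+-\mu-X_-)$ has mean zero and $|Z|\le4$. By convexity,
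$$|g|\le\mathbb E|\alpha T+\theta Z|\le\tfrac12|\alpha T+4\theta|+\tfrac12|\alpha T-4\theta|=\max(|\alpha|T,4\theta).$$

For $\theta\ge T/4$, the first bound is less than $T$, because $T^2>32\gamma$. For $0<\theta<T/4$, the second bound is less than $T$. Hence $|g|\le T$, with equality only if $\theta=0$.

The function $u\cdot x-T/2$ attains margin $T/2$ on $D'$. As in Lemma A.1, every unit of a max-margin network must then attain $|g|=T$. All first-layer weights are therefore parallel to $u$, and so orthogonal to the clean inputs. ∎
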